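\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The optimal trade-off between stability and quadratic variation in the Tikhonov-like regularization of nonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tikhonov regularization makes fixed point dynamics converge strongly, at the cost of their stability. We determine the optimal exchange between these two properties. For each $\delta\in(0,1]$ we construct a closed-loop Tikhonov-like regularization along which the squared distance to a fixed point never grows by more than the factor $1+\delta$. Its trajectories have finite quadratic variation, at most $Cd^2/\delta$, where $d$ is the initial distance to the fixed point set. Conversely, in infinite dimension, every deterministic strongly convergent method with this stability has quadratic variation at least $cd^2/\delta$ for some proximal point operator. For small $\delta$, the lower bound can be realized by jumps of any prescribed small length. We also show that $\delta=0$ is compatible with strong convergence precisely when the domain is boundedly compact.
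\end{abstract}

\section{Introduction}

Let $\Hs$ be a real Hilbert space, $D\subset\Hs$ a nonempty closed convex set, and $T\colon D\to D$ a nonexpansive operator having a fixed point. The basic dynamical system for finding one is
\begin{equation}\label{flow}
-\dot x(t)=x(t)-T(x(t)),\qquad x(0)=x_0\in D.
\end{equation}
Its trajectories stay in $D$, converge weakly to a fixed point, and are Fej\'er monotone: their distance to each fixed point is nonincreasing \cite{BotCsetnek,PV}. This stability property ensures that a good approximation is never lost, and it turns error bounds into convergence rates. It does not give convergence in norm, as the examples for related processes in \cite{GL,Baillon,Guler,Hundal,BT} show.

P\'erez-Aros and Vilches \cite{PV} studied the Tikhonov-like system
\begin{equation}\label{tik}
-\dot x(t)=x(t)-T_t(x(t))+\varepsilon(t)(x(t)-y(t)),\qquad x(0)=x_0\in D.
\end{equation}
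They proved that $x(t)\to\proj_{\Fix T}(y)$ in norm when $\varepsilon$ vanishes slowly and $T_t\to T$, $y(t)\to y$ fast enough. Related results appear in \cite{Halpern,CPS,BGMS,BN}. The weak-to-strong constructions of \cite{SS,BC01} also converge to the projection of a prescribed point. Such methods cannot retain Fej\'er monotonicity, even up to a multiplicative constant (Proposition~\ref{selection}). We ask how much stability must really be given up, and how strong a form of convergence can be obtained in return.

Norm convergence admits no rate that is uniform in $T$ (see \cite{Neumann} and its references), but the analysis of \eqref{tik} suggests another way to measure it. The trajectories in \cite{PV} follow the curve of Browder \cite{Browder}, that is, the solutions $x=\F(\epsilon,y)$ of $x-Tx+\epsilon(x-y)=0$. For $\lambda<\mu$, the monotonicity of $\operatorname{Id}-T$ gives
\[
\|\F(\lambda,y)-\F(\mu,y)\|^2\le\|y-\F(\lambda,y)\|^2-\|y-\F(\mu,y)\|^2 .
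\]
Thus the squared increments of this curve, along any partition, add up to at most $d_{\Fix T}(y)^2$. Accordingly, we measure the convergence of a sequence by its \emph{quadratic variation}
\[
\Var(x):=\sup_{n_0<n_1<\dots<n_N}\ \sum_{i=1}^{N}\|x_{n_i}-x_{n_{i-1}}\|^2 .
\]
Finite quadratic variation implies strong convergence and bounds the number of oscillations at all scales at once. We call the sequence \emph{$\delta$-stable} if
\begin{equation}\label{stable}
\|x_m-p\|^2\le(1+\delta)\|x_n-p\|^2\qquad\text{for all }n\le m\text{ and }p\in\Fix T .
\end{equation}
The factor $1+\delta$ applies over time intervals of any length, and $\delta=0$ is Fej\'er monotonicity.

Our main result (Theorem~\ref{main}) states that, in infinite dimension and for $0<\delta\le1$,
\begin{equation}\label{law}
\frac{c}{\delta}\ \le\ \inf_{\substack{\delta\text{-stable, strongly}\\ \text{convergent methods}}}\ \sup_T\ \frac{\Var(x)}{d_{\Fix T}(x_0)^2}\ \le\ \frac{C}{\delta},
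\end{equation}
with absolute constants $c,C>0$. The upper bound is attained, on every $D$, by a discretization of \eqref{tik} in which $\varepsilon$ and $y$ are chosen by feedback. It uses one evaluation of $T$ per step and no projection onto $D$. It also keeps the linear rates that error bounds give for the unregularized iteration. The lower bound covers all deterministic algorithms that evaluate $T$, whatever their memory and adaptivity, and all dynamics that depend continuously on $T$.

We are not aware of an earlier bound of either kind in \eqref{law}. Variation inequalities are known for ergodic averages of linear operators \cite{JOR,AR}. Quantitative convergence results for generalized Fej\'er monotone sequences are known under compactness \cite{KLN,NPP}. Our lower bound uses a resisting oracle in the sense of \cite{NY}. It reduces the problem to chasing nested convex sets (compare \cite{BKLLS,Neumann}), and it nests, across several scales, the circular arcs that underlie the examples of \cite{GL,Hundal}.

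Section~\ref{prelim} fixes the notation and the class of methods. The lower bound is proved in Section~\ref{lower}, and the regularization attaining it is constructed in Section~\ref{upper}. Section~\ref{appl} treats time-dependent operators and rates, and identifies the domains on which $\delta=0$ is possible. Some remaining questions are collected at the end.

\section{Notation and preliminaries}\label{prelim}

We write $d_S$, $\proj_S$ and $\iota_S$ for the distance function, the projection and the indicator function of a set $S$. For a proper, convex and lower semicontinuous function $\Phi$, the point $\prox_\Phi(x)$ is the minimizer of $\Phi+\frac12\|\cdot-x\|^2$. The operator $\prox_\Phi$ is nonexpansive, and its fixed points are the minimizers of $\Phi$ (see \cite{BC17}). We shall use the identity
\begin{equation}\label{identity}
\|(1-\varepsilon)a+\varepsilon b\|^2=(1-\varepsilon)\|a\|^2+\varepsilon\|b\|^2-\varepsilon(1-\varepsilon)\|a-b\|^2 .
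\end{equation}

A sequence \emph{makes $N$ jumps of length $\rho$} if there are indices $n_1<m_1\le n_2<\dots\le n_N<m_N$ with $\|x_{m_i}-x_{n_i}\|\ge\rho$ for all $i$. In that case $N\rho^2\le\Var(x)$. In particular, a sequence of finite quadratic variation is a Cauchy sequence.

Let $\Pc(D)$ be the set of restrictions to $D$ of the operators $\prox_\Phi$, where $\operatorname{dom}\Phi\subset D$ and $\Phi$ has a minimizer. We require methods to work only on this class, which strengthens the lower bounds.

\begin{definition}\label{method}
A \emph{method} on $D$ starting at $x_0\in D$ assigns to each $T\in\Pc(D)$ queries $\zeta_n(T)\in D$ and outputs $x_n(T)\in\Hs$, $n\ge1$, subject to the following conditions.
\begin{enumerate}[label=(M\arabic*)]
\item If $T'\in\Pc(D)$ agrees with $T$ at $\zeta_i(T)$ for all $i<n$, then $\zeta_n(T')=\zeta_n(T)$.
\item If the operators $T'_l\in\Pc(D)$ agree with $T$ at $\zeta_1(T),\dots,\zeta_n(T)$ and converge to $T$ uniformly on bounded sets, then $x_n(T'_l)\to x_n(T)$.
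\end{enumerate}
We put $x_0(T):=x_0$. The method is \emph{convergent} if $x_n(T)$ converges in norm to a point of $\Fix T$ for every $T\in\Pc(D)$. It is \emph{$\delta$-stable} if its outputs satisfy \eqref{stable} for every such $T$.
\end{definition}

Any deterministic algorithm that evaluates $T$ at adaptively chosen points is a method, with $x_n$ its current iterate after $n$ evaluations. By Gronwall's lemma, so are the systems \eqref{flow} and \eqref{tik}, with $T_t=T$ and prescribed $\varepsilon$ and $y$, observed at integer times.

\begin{lemma}\label{proxlemma}
Let $\Psi\le\Phi$ be proper, convex and lower semicontinuous, and let $P=\prox_\Psi(x)$. Then
\[
\tfrac12\|\prox_\Phi(x)-P\|^2\le\Phi(P)-\Psi(P).
\]
\end{lemma}
\begin{proof}
Put $P'=\prox_\Phi(x)$. By strong convexity, $\Psi\le\Phi$ and the minimality of $P'$,
\[
\Psi(P)+\tfrac12\|P-x\|^2+\tfrac12\|P'-P\|^2\le\Psi(P')+\tfrac12\|P'-x\|^2\le\Phi(P)+\tfrac12\|P-x\|^2.\qedhere
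\]
\end{proof}

\section{Stable dynamics associated with nonexpansive operators}\label{lower}

This section is devoted to the following lower bound.

\begin{theorem}\label{thm-lower}
Let $\Hs$ be infinite-dimensional, $0<\delta\le1/100$ and $0<\rho\le d/8$. For every convergent $\delta$-stable method on $\Hs$ there is $T\in\Pc(\Hs)$ with $d_{\Fix T}(x_0)\le d$ such that $(x_n(T))$ makes at least
\[
\frac{d^2}{12288\,\delta\rho^2}
\]
jumps of length $\rho$.
\end{theorem}

\subsection{From methods to nested convex sets}

We first show that a convergent method can be made to follow any decreasing family of convex sets. An auxiliary direction $w$ prevents it from ever querying an exact fixed point.

\begin{proposition}\label{simulation}
Consider a convergent $\delta$-stable method on $D$, with $\delta\ge0$. Let $K_0$ be a nonempty closed convex set, and let $w\notin\operatorname{span}(K_0-K_0)$ satisfy $K_0+[0,1]w\subset D$. Suppose that nonempty closed convex sets $K_0\supset K_1\supset\cdots$ are announced one at a time. One can answer each $K_j$ with a point $p_j\in K_j$ so that the assertions below hold. Each tolerance $\omega_j>0$ may be prescribed after $p_j$ and the next set, if any, are known.
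\begin{enumerate}[label=(\alph*)]
\item For some $\sigma_j\in[0,1]$, the point $p_j+\sigma_jw$ is the limit of the method for an operator whose fixed point set is $K_j+\sigma_jw$.
\item $\|p_l-q\|\le\sqrt{1+\delta}\,(\|p_j-q\|+\omega_j)$ for all $j<l$ and $q\in K_l$.
\item If the finite or infinite family of sets has nonempty intersection $K$, there are $T\in\Pc(D)$, $\sigma\in[0,1]$ and $n_0<n_1<\cdots$ such that $\Fix T=K+\sigma w$ and, for all $j$,
\begin{equation}\label{visit}
\|x_{n_j}(T)-p_j-\sigma w\|\le\omega_j .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Consider nonempty closed convex sets $K_0\supset L_1\supset L_2\supset\cdots$, compact intervals $[0,1]\supset I_1\supset I_2\supset\cdots$ with $0<|I_n|\le2^{-n}$, and numbers $\mu_n>0$. Put $\Phi_0=\iota_D$ and
\[
C_n=L_n+I_nw,\qquad \Phi_n=\iota_D+\max_{i\le n}\mu_id_{C_i}^2,\qquad T_n=\prox_{\Phi_n}|_D,\qquad \zeta_n=\zeta_n(T_{n-1}).
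\]
We call the finite or infinite sequence $(L_n,I_n,\mu_n)$ a \emph{record} if, for each $n$,
\begin{enumerate}[label=(R\arabic*)]
\item $\zeta_n\notin C_n$;
\item $\mu_nd_{C_n}^2(x)\le4^{-n}(1+\|x\|)^2$ for all $x\in\Hs$;
\item $\mu_nd_{C_n}^2(T_i\zeta_i)\le\Phi_i(T_i\zeta_i)$ for all $i<n$.
\end{enumerate}

\emph{Step 1: a finite record can be extended with any prescribed $L_n\subset L_{n-1}$.} The point $\zeta_n$ lies in $K_0+\sigma w$ for at most one $\sigma$, so we can choose $I_n$ to satisfy (R1). A small $\mu_n$ then satisfies (R2) and (R3), provided that $\Phi_i(T_i\zeta_i)>0$ for $i<n$. Suppose instead that $P:=T_i\zeta_i\in C_i$. Then $\Phi_i\le\mu\|\cdot-P\|^2$ on $D$ for some $\mu$. Comparing $P$ with $P+t(\zeta_i-P)\in D$ in the definition of $T_i\zeta_i$ gives
\[
\|\zeta_i-P\|^2\le\bigl(2\mu t^2+(1-t)^2\bigr)\|\zeta_i-P\|^2\qquad(0<t<1).
\]
Hence $\zeta_i=P\in C_i$, contrary to (R1).

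\emph{Step 2: the operator of an infinite record.} Suppose that $L=\bigcap L_n\ne\emptyset$, and write $\{\sigma\}=\bigcap I_n$. The function $\Phi=\sup\Phi_n\ge0$ vanishes exactly on $\bigcap C_n=L+\sigma w$. Thus $T=\prox_\Phi|_D$ belongs to $\Pc(D)$ and $\Fix T=L+\sigma w$. For $i>n$ we have $C_i\subset\Fix T_n$, and so $d_{C_i}(T_nx)\le d_{C_i}(x)$. Lemma~\ref{proxlemma} and (R2) yield
\[
\|Tx-T_nx\|\le2^{-n}(1+\|x\|)\qquad(x\in D).
\]
The same lemma and (R3) give $T\zeta_i=T_n\zeta_i=T_i\zeta_i$ for $n\ge i$. By (M1) and induction, $\zeta_n(T)=\zeta_n$ for all $n$.

Let another such record, with data $T'$ and $\sigma'$, have the same first $N$ terms. Then $T'$ agrees with $T$ at the first $N$ queries, $\|T'x-Tx\|\le2^{1-N}(1+\|x\|)$, and $|\sigma'-\sigma|\le2^{-N}$. By (M2), for fixed $n$, the pair $(x_n(T'),\sigma')$ tends to $(x_n(T),\sigma)$ as $N\to\infty$, uniformly over these records.

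\emph{Step 3: the answers.} We keep a finite record, initially empty. When $K_j$ is announced, continue it indefinitely with $L_n=K_j$. This gives an operator $T^j$ with $\Fix T^j=K_j+\sigma_jw$. Define $p_j\in K_j$ by $\lim_nx_n(T^j)=p_j+\sigma_jw$, so that (a) holds.

Once $\omega_j$ is given, choose $n_j$, larger than its predecessors, with $\|x_{n_j}(T^j)-p_j-\sigma_jw\|\le\omega_j/2$. By Step 2, we can truncate the record so late that \eqref{visit} holds for every infinite continuation with nonempty intersection. We keep this truncation, taking it longer than the previous one.

For (c), use the last operator $T^j$ if the family is finite, and the union of the kept records otherwise. For (b), note that $T^l$ satisfies \eqref{visit} with $\sigma=\sigma_l$. Apply \eqref{stable} to $T^l$, with $n=n_j$ and $p=q+\sigma_lw$, and let $m\to\infty$.
\end{proof}

\subsection{A multiscale strategy}

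In the \emph{$\delta$-game}, a leader announces nonempty closed convex sets $K_0\supset K_1\supset\cdots$. A follower answers with points $p_j\in K_j$ such that
\begin{equation}\label{game}
\|p_l-q\|^2\le(1+\delta)\|p_j-q\|^2\qquad\text{for all }j\le l\text{ and }q\in K_l .
\end{equation}
The current pair $(K_j,p_j)$ is the \emph{position}. Until the end of the proof of Proposition~\ref{leader} we assume $0<\delta\le1/50$, so that $\sqrt{1+\delta}\le1.01$.

A \emph{flat} is a closed affine subspace $V$ of infinite dimension, and $\vec V:=V-V$. For $a\ne b$, put $h=\|b-a\|$, $\nu=(b-a)/h$ and
\[
H(a,b)=\{x:\langle x-b,\nu\rangle\ge0\},\qquad
\Gamma(a,b)=\bigl\{x:\|x-a\|\le12\min\{h,\langle x-a,\nu\rangle\}\bigr\}.
\]
When a follower at $a$ is pushed into $H(a,b)$ by a single cut, it may drift sideways by about $\sqrt\delta\,h$. To obtain the sharp bound we must reduce this drift to order $\delta h$.

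\begin{definition}
Property $\mathrm P(\eta)$ is the following statement. Let $(K,a)$ be a position, $V\supset K$ a flat, and $b\in V\setminus\{a\}$ a point with $\Gamma(a,b)\cap V\subset K$. Let $u\in\vec V$ be a unit vector orthogonal to $b-a$, and let $Z\subset V$ be finite. Then the leader can reach, in finitely many moves, a position $(K\cap H(a,b)\cap V',a')$, where $V'$ is a flat with $Z\subset V'\subset V$, and
\[
\langle a-a',u\rangle\le\eta\|b-a\|.
\]
\end{definition}

Many short pushes carry the follower along a circle, with a small loss of radius. Given orthonormal vectors $u_0,\tau_0$ and a center $c$, we write $\Pi=\operatorname{span}\{u_0,\tau_0\}$ and
\[
u_\phi=\cos\phi\,u_0+\sin\phi\,\tau_0,\qquad \tau_\phi=-\sin\phi\,u_0+\cos\phi\,\tau_0,\qquad W_\phi=\{x:\langle x-c,\tau_\phi\rangle\ge0\}.
\]
The wedges $W_0\cap W_\phi$ decrease as $\phi$ increases in $[0,\pi)$.

\begin{lemma}\label{rotation}
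Assume $\mathrm P(\eta)$ with $0\le\eta\le1/5$. Let $(K,a)$ be a position and $V\supset K$ a flat. Suppose that $a=c+ru_0$, with $r>0$, $c\in V$ and $\Pi\subset\vec V$. Put $b=c+ru_{\pi/3}$, and suppose that
\begin{equation}\label{room}
\Gamma(a,b)\cap\{x\in V:\langle x-c,u_0\rangle\ge0\}\subset K .
\end{equation}
Given a finite set $Z\subset V$, the leader can reach in finitely many moves a position $(K',a')$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $K'\supset K\cap W_0\cap W_{\pi/3}\cap V'$ for a flat $V'\subset V$ containing $Z$, $c+\Pi$ and $a'$.
\item The point $b^*\in V'$ defined by $a'-b^*\in\Pi$ and $b^*-b\perp\Pi$ satisfies
\[
\|a'-b^*\|\le(1.1\eta+\delta)r,\qquad\|b^*-b\|\le1.01r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We normalize $r=1$, so that $b-a=\tau_{\pi/6}$, and we add $a,b,c$ to $Z$. Put $\kappa=\delta/10$ and $\beta=\kappa/200$. If the follower is at $p$, let $Ru_\phi$ be the projection of $p-c$ onto $\Pi$, with $R\ge0$. Between pushes, the current set will have the form
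\begin{equation}\label{current}
K\cap W_0\cap W_\psi\cap V',\qquad \kappa\le\psi\le\pi/3,\quad Z\subset V'.
\end{equation}
By \eqref{room}, this set contains $c$ and $f_\psi:=a+\sin\psi\,\tau_\psi=c+\cos\psi\,u_\psi$. Comparing $p$ with $a$ in \eqref{game} gives
\begin{equation}\label{two}
R\le\|p-c\|\le1+\delta/2,\qquad\|p-f_\psi\|\le1.01\sin\psi .
\end{equation}
We shall also maintain, after $N$ pushes, the bounds
\begin{equation}\label{invariant}
N\beta\le\psi\le\phi\le\psi+2\kappa,\qquad R\ge(1-2\kappa)\bigl(1-\beta(\eta+\beta)\bigr)^N .
\end{equation}
Since $N\beta\le\pi/3$, they imply $R\ge1-2\kappa-1.05(\eta+\beta)\ge1/2$.

The leader first announces \eqref{current} with $\psi=\kappa$ and $V'=V$. Then \eqref{two} gives \eqref{invariant} for $N=0$. As long as $\phi+\beta\le\pi/3$, the leader applies $\mathrm P(\eta)$ from $p$ to
\[
b'=p+R\sin\beta\,\tau_{\phi+\beta},
\]
with the vector $u_{\phi+\beta}$ and the finite set $Z\cup\{b'\}$. Note that $H(p,b')=W_{\phi+\beta}$.

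To justify this push, we check that every $x\in\Gamma(p,b')\cap V'$ lies in \eqref{current}. We have $\|x-p\|\le13\beta\le(\sin\kappa)/10$. As $R\ge1/2$ and $\kappa\le\phi\le\pi/3$, it follows that $x\in W_0$ and $\langle x-c,u_0\rangle\ge0$. Moreover,
\[
\langle x-c,\tau_\phi\rangle=\langle x-p,\tau_\phi\rangle\ge\langle x-p,\tau_{\phi+\beta}\rangle-\beta\|x-p\|\ge0,
\]
so $x\in W_0\cap W_\phi\subset W_\psi$. Next, put $s=\sin\psi$. From $\langle p-f_\psi,\tau_\psi\rangle\ge0$, $|\psi-\pi/6|\le\pi/6$ and \eqref{two}, we obtain
\[
\langle p-a,\tau_{\pi/6}\rangle\ge\tfrac{\sqrt3}{2}s-\tfrac{1.01}{2}s\ge s/3,\qquad\|p-a\|\le2.01s.
\]
Hence $\langle x-a,\tau_{\pi/6}\rangle\ge s/5$ and $\|x-a\|\le2.2s$. Thus $x\in\Gamma(a,b)$, and $x\in K$ by \eqref{room}.

After the push, the current set has the form \eqref{current} with $\psi'=\phi+\beta$, and it contains $b'$. The new point $p'$ therefore satisfies $\|p'-b'\|\le1.01R\sin\beta$. The projection of $b'-c$ onto $\Pi$ is $R\cos\beta\,u_{\psi'}$, so the new angle lies in $[\psi',\psi'+2\beta]$. By $\mathrm P(\eta)$, the new radius is at least $R(\cos\beta-\eta\sin\beta)\ge R(1-\beta(\eta+\beta))$. This preserves \eqref{invariant}.

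The process stops after finitely many pushes, with $|\phi-\pi/3|\le2\kappa$. At that moment (i) holds, and
\[
\|a'-b^*\|=\|Ru_\phi-u_{\pi/3}\|\le|R-1|+2\kappa\le1.1\eta+\delta .
\]
Finally, $b^*-b$ is the component of $a'-c$ orthogonal to $\Pi$, so \eqref{two} bounds its norm by $1.01$.
\end{proof}

Conversely, a push can be carried out along an arc in a new direction. The follower stays at almost the same distance from the center of the arc, which leaves it less room to drift than before.

\begin{lemma}\label{push}
Property $\mathrm P(9\delta)$ holds.
\end{lemma}

\begin{proof}
Take data as in the definition of $\mathrm P$, normalized so that $\nu=b-a$ is a unit vector. If the leader simply announces $K\cap H(a,b)$, then \eqref{game} with $q=b+5u$ gives
\[
25+10\langle a-a',u\rangle\le26(1+\delta).
\]
Hence $\mathrm P(1/5)$ holds.

We claim that, for $0\le\eta\le1/5$, property $\mathrm P(\eta)$ implies $\mathrm P(0.33\eta+5.4\delta)$. Add $a$, $b$ and $a+u$ to $Z$. Choose a unit vector $e\in\vec V$ orthogonal to $Z-a$, and put
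\[
c=\tfrac12(a+b)-\tfrac{\sqrt3}{2}e,\qquad u_0=a-c,\qquad\tau_0=\tfrac{\sqrt3}{2}\nu+\tfrac12e .
\]
Then $b=c+u_{\pi/3}$, $\tau_{\pi/3}=\frac{\sqrt3}{2}\nu-\frac12e$ and $u\perp\Pi$. Lemma~\ref{rotation} provides $K'$, $V'$, $a'$ and $b^*$ with $\|a'-b^*\|\le\xi:=1.1\eta+\delta\le1/4$.

The point $q=c+5u$ lies in $\Gamma(a,b)\cap W_0\cap W_{\pi/3}\cap V'$, hence in $K'$. Since $\|a'-c\|\ge1-\xi$, comparing $a'$ with $a$ in \eqref{game} gives
\begin{equation}\label{drift1}
10\langle a-a',u\rangle\le26(1+\delta)-25-\|a'-c\|^2\le2\xi+26\delta .
\end{equation}

Now let $V''=\{x\in V':\langle x-a,e\rangle=0\}$, a flat containing $Z$. A point $x\in H(a,b)\cap V''$ has $\langle x-c,\nu\rangle\ge1/2$ and $\langle x-c,e\rangle=\sqrt3/2$, so it lies in $W_0\cap W_{\pi/3}$. The leader may therefore announce $K\cap H(a,b)\cap V''\subset K'$. Let $a''$ be the answer.

The point $q^*=b^*+5u$ belongs to this set, because $q^*\in V''$, $\langle q^*-a,\nu\rangle=1$ and $\|q^*-a\|\le7.01$. As $a'-b^*\perp u$, comparing $a''$ with $a'$ gives
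\begin{equation}\label{drift2}
10\langle a'-a'',u\rangle\le(1+\delta)(\xi^2+25)-25\le\xi+25\delta .
\end{equation}
The sum of \eqref{drift1} and \eqref{drift2} proves the claim.

Starting from $1/5$, the iterates of $\eta\mapsto0.33\eta+5.4\delta$ stay in $[0,1/5]$ and tend to $5.4\delta/0.67<9\delta$. Finitely many applications of the claim complete the proof.
\end{proof}

\begin{proposition}\label{leader}
Let $K_0$ be a flat, $x_0\in K_0$ and $0<r_0\le d_0$. In finitely many moves of the $\delta$-game, the leader can force at least $d_0^2/(96\,\delta r_0^2)$ jumps of length $r_0/2$, ending with a set at distance at most $d_0$ from $x_0$.
\end{proposition}

\begin{proof}
The leader plays $\lfloor d_0^2/r_0^2\rfloor$ stages. A stage starts in a position $(V,a)$, where $V$ is a flat with a distinguished point $o$. Initially $o=x_0$. Choose a unit vector $u_0\in\vec V$ orthogonal to $a-o$ and $o-x_0$, and put $o'=o-r_0u_0$. Then $\|o'-x_0\|^2=\|o-x_0\|^2+r_0^2$. The leader announces
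\begin{equation}\label{half}
\{x\in V:\langle x-o',u_0\rangle\ge0\}.
\end{equation}
This set contains $a$, so the follower does not move, by \eqref{game}. Its \emph{height} $\langle a-o',u_0\rangle$ equals $r_0$.

Suppose that the current set has the form \eqref{half} and that the follower is at $a$, at height $r>0$. Put $c=a-ru_0$, and choose a unit vector $\tau_0\in\vec V$ orthogonal to $u_0$ and $c-o'$. Then $c-o'\perp\Pi$, and \eqref{room} holds. The leader applies Lemma~\ref{rotation}, with $\eta=9\delta$ and $Z=\{o'\}$, and then announces
\[
\{x\in V':\langle x-o',\tau_{\pi/3}\rangle=0,\ \langle x-o',u_{\pi/3}\rangle\ge0\}\subset K'.
\]
This set again has the form \eqref{half}, with the same $o'$. It contains $b^*$, which has height $r$ and satisfies $\|b^*-a\|\ge r$. By \eqref{game}, the follower ends within $1.01\cdot10.9\,\delta r\le12\delta r$ of $b^*$. Thus both its displacement and its new height are at least $(1-12\delta)r$.

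The leader repeats this turn $N=\lfloor1/(24\delta)\rfloor\ge1/(48\delta)$ times. Since $(1-12\delta)^N\ge1/2$, each turn produces a jump of length $r_0/2$. The stage ends with the announcement of the flat that bounds the current set, with distinguished point $o'$. There are at least $d_0^2/(2r_0^2)$ stages, and the last distinguished point is within $d_0$ of $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Choose $w$ with $\|w\|=d/2$, and let $K_0=x_0+w^\perp$. We define a follower. If the announced set contains its current point, it stays there and ignores the set. The remaining sets are answered as in Proposition~\ref{simulation}. Numbering only those, we have $d_{K_{j+1}}(p_j)>0$. We can therefore choose $\omega_j\le\rho/2$ so small that assertion (b) implies \eqref{game} with $2\delta$ in place of $\delta$. For the last answer we take the tolerance $\rho/2$.

Apply Proposition~\ref{leader} to the $2\delta$-game, with $d_0=d/2$ and $r_0=4\rho$. The follower makes at least $d^2/(12288\,\delta\rho^2)$ jumps of length $2\rho$. For the operator $T$ given by assertion (c), we have $d_{\Fix T}(x_0)\le d_0+\|w\|=d$. By \eqref{visit}, its outputs make at least as many jumps of length $\rho$.
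\end{proof}

\section{Closed-loop Tikhonov-like regularization}\label{upper}

We now consider the following discrete form of \eqref{tik}:
\begin{equation}\label{scheme}
x_{j+1}=z_j-\varepsilon_j(z_j-y_j),\qquad x_0\in D .
\end{equation}
Here $z_j$ is the result of an unregularized step from $x_j$, about which we assume only the following.

\begin{assumption}\label{ass}
There is a nonempty set $F\subset\Hs$ such that, for all $j$, we have $z_j\in D$ and
\[
\|z_j-p\|^2\le\|x_j-p\|^2-h_j^2\quad\text{for all }p\in F,\qquad\text{where }h_j:=\|z_j-x_j\|.
\]
\end{assumption}

By \eqref{identity}, the choice $z_j=\frac12(x_j+Tx_j)$ satisfies this assumption with $F=\Fix T$. So does the time-one map of \eqref{flow}, since $\frac{d}{dt}\|x-p\|^2\le-\|\dot x\|^2$ along that system. With the latter choice, \eqref{scheme} is the flow with a Tikhonov term acting by impulses at integer times. When $h_j=0$ we put $x_{j+1}=x_j$ and remove the repeated index. Hence we may suppose that all $h_j$ are positive.

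The anchor $y_j$ will be an earlier iterate. Pulling toward distant anchors can destroy stability if the iterates oscillate for a long time in a small region. We prevent this by giving each step a \emph{range}, which limits the distance to its anchor. The construction uses dyadic stopping times, as is customary for variation inequalities, and is similar in spirit to rainflow counting.

\subsection{The range of a step}

Consider any points $x_j$ and numbers $h_j>0$ such that
\begin{equation}\label{comparable}
h_j/2\le\|x_{j+1}-x_j\|\le2h_j .
\end{equation}
We define \emph{$k$-marks}, for $k\in\mathbb Z$, recursively. Write $m_k(j)$ for the largest $k$-mark not exceeding $j$. The index $0$ is a $k$-mark for all $k$. An index $j\ge1$ is a $k$-mark if
\[
\|x_j-x_{m_i(j-1)}\|\ge2^i\qquad\text{for all }i\le k .
\]
The ranges $\lambda_j\in(0,+\infty]$ are also defined recursively. Put
\[
\ell_k(a,b):=\sum_{a\le j<b,\ \lambda_j\ge2^k}h_j ,
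\]
and let $\lambda_j$ be the supremum of the numbers $2^k$ such that
\begin{equation}\label{range}
\text{for every }i\le k,\qquad h_j\ge2^i\quad\text{or}\quad\ell_i(m_i(j),j)<2^{i+1}.
\end{equation}
Thus $\lambda_j$ depends only on $x_0,\dots,x_j$ and $h_0,\dots,h_j$. Only finitely many values of $i$ can violate \eqref{range}.

\begin{lemma}\label{ranges}
For all $a<b$ and $k\in\mathbb Z$, the following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item $\|x_b-x_a\|\le2\ell_k(a,b)+2^{k+3}$.
\item If $\operatorname{diam}\{x_a,\dots,x_b\}<2^{k-1}$, then $\ell_k(a,b)\le6\cdot2^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $k$-mark is a $(k-1)$-mark. By induction and \eqref{comparable}, each index is a $k$-mark for all sufficiently negative $k$. If the $(i-1)$-mark $m_{i-1}(j)$ is not an $i$-mark, then it fails the test at level $i$. In either case, $\|x_{m_{i-1}(j)}-x_{m_i(j)}\|\le2^i$. Summing over $i\le k$, we obtain
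\begin{equation}\label{near}
\|x_j-x_{m_k(j)}\|\le2^{k+1}.
\end{equation}
Also, $h_j\ge2^k$ implies $\lambda_j\ge2^k$. Therefore
\begin{equation}\label{onestep}
\|x_{j+1}-x_j\|\le2^{k+1}+2\ell_k(j,j+1).
\end{equation}

We claim that $\|x_b-x_a\|\le2\ell_k(a,b)$ whenever $a<b$ are $k$-marks. We fix an upper bound on the indices and argue by induction on $k$. For very negative $k$ all steps are counted in $\ell_k$, and the claim follows from \eqref{comparable}. In the induction step, the triangle inequality lets us assume that $a$ and $b$ are consecutive $k$-marks. If $\ell_k(a,b)=\ell_{k-1}(a,b)$, the induction hypothesis applies. Otherwise some $j\in[a,b)$ violates \eqref{range} at $i=k$, so that $\ell_k(a,j)\ge2^{k+1}$. Then \eqref{near} and \eqref{onestep} give
\[
\|x_b-x_a\|\le2^{k+2}+2\ell_k(b-1,b)\le2\ell_k(a,b),
\]
and the claim is proved.

If $(a,b]$ contains no $k$-mark, then (i) follows from \eqref{near}. Otherwise let $a'$ and $b'$ be its first and last $k$-marks. By \eqref{near}, $\|x_a-x_{a'-1}\|\le2^{k+2}$ and $\|x_b-x_{b'}\|\le2^{k+1}$. Adding \eqref{onestep} for $j=a'-1$ and the claim for $a',b'$ proves (i).

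Under the hypothesis of (ii), we have $h_j<2^k$ on $[a,b)$, and $[a,b]$ contains at most one $k$-mark. Hence $m_k$ takes at most two values on $[a,b)$. For each value, consider the last $j\in[a,b)$ with that value and $\lambda_j\ge2^k$, if there is one. By \eqref{range}, $\ell_k(m_k(j),j+1)<3\cdot2^k$. This proves (ii).
\end{proof}

\subsection{The feedback rule}

Fix $\delta\in(0,1]$ and put $\theta=\delta/4000$. The rule keeps a counter $v_j$, with $v_0=0$, which records the progress known to have been made toward $F$. Once $z_j$ is available, call an index $s\le j$ \emph{admissible} if
\begin{equation}\label{admissible}
2h_j\le\|z_j-x_s\|\le40\lambda_j\qquad\text{and}\qquad v_j-v_s\le\theta\|z_j-x_s\|^2 .
\end{equation}
If there are admissible indices, let $s_j$ be the first one that maximizes $\|z_j-x_s\|$, and put
\begin{equation}\label{feedback}
y_j=x_{s_j},\qquad R_j=\|z_j-y_j\|,\qquad\varepsilon_j=\theta h_j/R_j .
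\end{equation}
If there are none, put $y_j=x_j$ and $R_j=\varepsilon_j=0$. In both cases, define $x_{j+1}$ by \eqref{scheme} and set
\begin{equation}\label{counter}
v_{j+1}=v_j+h_j^2+\tfrac{\theta}{2}h_jR_j .
\end{equation}
We have $0\le\varepsilon_j\le\theta/2$, so the iterates remain in $D$. Moreover, $\|x_{j+1}-z_j\|\le\theta h_j$, so \eqref{comparable} holds. The rule needs no information about $F$.

\begin{theorem}\label{thm-upper}
Under Assumption~\ref{ass}, the sequence generated by \eqref{scheme} and \eqref{admissible}--\eqref{counter} satisfies
\begin{equation}\label{U1}
\|x_m-p\|^2+\sum_{j=n}^{m-1}h_j^2\le(1+\delta)\|x_n-p\|^2\qquad\text{for all }n\le m\text{ and }p\in F,
\end{equation}
and
\begin{equation}\label{U2}
\Var(x)\le\frac{320000}{\delta}\,d_F(x_0)^2 .
\end{equation}
In particular, it converges strongly to a point of $D$.
\end{theorem}

\begin{proof}
Fix $p\in F$ and write $Q_j=\|x_j-p\|^2$.

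\emph{Step 1: one iteration.} Suppose that $\varepsilon_j>0$, and let $\alpha,\alpha'$ be real numbers with $\alpha-\alpha'\le v_j-v_{s_j}$. By \eqref{admissible},
\[
\alpha-\alpha'+h_j^2-(1-\varepsilon_j)R_j^2\le\bigl(\theta+\tfrac14-1+\tfrac\theta2\bigr)R_j^2\le-\tfrac12R_j^2 .
\]
By \eqref{identity} and Assumption~\ref{ass},
\[
Q_{j+1}\le(1-\varepsilon_j)(Q_j-h_j^2)+\varepsilon_jQ_{s_j}-\varepsilon_j(1-\varepsilon_j)R_j^2 .
\]
Since $\varepsilon_jR_j=\theta h_j$, these two inequalities yield
\begin{equation}\label{step}
Q_{j+1}+\alpha+h_j^2+\tfrac\theta2h_jR_j\le(1-\varepsilon_j)(Q_j+\alpha)+\varepsilon_j(Q_{s_j}+\alpha').
\end{equation}
With $\alpha=v_j$ and $\alpha'=v_{s_j}$, we get $Q_{j+1}+v_{j+1}\le\max_{i\le j}(Q_i+v_i)$. This also holds when $\varepsilon_j=0$. Hence $Q_j+v_j\le Q_0$, and since $p\in F$ is arbitrary,
\begin{equation}\label{vbound}
v_j\le d_F(x_0)^2\qquad\text{for all }j.
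\end{equation}

\emph{Step 2: the counter controls all increments.} We prove that
\begin{equation}\label{holder}
\theta\|x_t-x_s\|^2\le80(v_t-v_s)\qquad\text{for all }s<t .
\end{equation}
Put $\Delta=\|x_t-x_s\|$ and suppose that $v_t-v_s<\theta\Delta^2/80$. By \eqref{counter}, $h_j\le\Delta/100$ for $s\le j<t$. Let $b$ be the first index in $(s,t]$ with $\|x_b-x_s\|\ge\Delta$. Let $a$ be the last index in $[s,b)$ with $\|x_a-x_s\|\le\Delta/4$. For $a\le j<b$,
\[
\Delta/5\le\|x_{j+1}-x_s\|-\theta h_j\le\|z_j-x_s\|\le\|x_j-x_s\|+h_j\le1.01\Delta .
\]
Choose $k$ with $\Delta/32<2^k\le\Delta/16$. If $a\le j<b$ and $\lambda_j\ge2^k$, then $s$ is admissible at step $j$, and so $R_j\ge\Delta/5$. Since $\|x_b-x_a\|\ge3\Delta/4$, Lemma~\ref{ranges}(i) gives $\ell_k(a,b)\ge\Delta/8$. Consequently,
\[
v_t-v_s\ge\frac\theta2\cdot\frac\Delta5\cdot\frac\Delta8=\frac{\theta\Delta^2}{80},
\]
a contradiction. Summing \eqref{holder} along a partition and using \eqref{vbound} proves \eqref{U2}.

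\emph{Step 3: old anchors have little effect.} Fix $n<m$ and let $M=\max_{n\le j\le m}\|x_j-p\|>0$. Call a step $j\in[n,m)$ \emph{old} if $\varepsilon_j>0$ and $s_j<n$. We claim that
\begin{equation}\label{old}
\sum_{j\text{ old}}h_j\le1000M .
\end{equation}
Choose $k$ with $4M<2^k\le8M$. By Lemma~\ref{ranges}(ii), the steps with $\lambda_j\ge2^k$ contribute at most $48M$.

Let $J$ be the set of the other old steps. For $j\in J$ we have $\lambda_j\le2^{k-1}\le4M$, and thus $R_j\le160M$. Consider the nondecreasing sequence $g_j=\sqrt{(v_j-v_n)/\theta}$, $j\ge n$. For $j\in J$, \eqref{admissible} gives $g_j\le R_j$ and $h_j\le R_j/2$. Therefore
\[
g_{j+1}^2\ge g_j^2+\tfrac12h_jR_j\ge(g_j+h_j/5)^2 .
\]
If $J\neq\emptyset$ and $i=\max J$, it follows that $\sum_{j\in J}h_j\le5g_i+h_i\le5.5R_i\le880M$. This proves \eqref{old}.

\emph{Step 4: stability.} For $n\le j\le m$, put $A_j=\sum_{i=n}^{j-1}h_i^2$ and $E_j=Q_j+A_j$. If step $j$ is not old, then
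\[
E_{j+1}\le\max_{n\le i\le j}E_i .
\]
Indeed, this follows from Assumption~\ref{ass} when $\varepsilon_j=0$, and from \eqref{step} with $\alpha=A_j$, $\alpha'=A_{s_j}$ otherwise. If step $j$ is old, we use
\[
Q_{j+1}\le\|z_j-p\|^2+2\langle x_{j+1}-p,x_{j+1}-z_j\rangle
\]
to obtain $E_{j+1}\le E_j+2\theta Mh_j$. Let $E=\max_{n\le j\le m}E_j$, so that $M^2\le E$. By \eqref{old},
\[
E\le Q_n+2000\,\theta M^2\le Q_n+\tfrac\delta2E .
\]
Thus $E\le Q_n/(1-\delta/2)\le(1+\delta)Q_n$, which gives \eqref{U1}.
\end{proof}

Combining the two bounds gives the result announced in the introduction.

\begin{theorem}\label{main}
Let $\Hs$ be infinite-dimensional, $x_0\in\Hs$ and $0<\delta\le1$. Let $\mathcal V(\delta)$ be the infimum, over all convergent $\delta$-stable methods on $\Hs$ starting at $x_0$, of
\[
\sup\left\{\frac{\Var(x(T))}{d_{\Fix T}(x_0)^2}:\ T\in\Pc(\Hs),\ x_0\notin\Fix T\right\}.
\]
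Then
\[
\frac{1}{12288\,\delta}\le\mathcal V(\delta)\le\frac{320000}{\delta}.
\]
The method that gives the upper bound has the same guarantees for every nonexpansive operator $T\colon D\to D$ with a fixed point, on every closed convex set $D\ni x_0$.
\end{theorem}

\begin{proof}
Take $z_j=\frac12(x_j+Tx_j)$ in Theorem~\ref{thm-upper}. This defines a $\delta$-stable method. Its limit is a fixed point, because \eqref{U1} gives $h_j\to0$, and \eqref{U2} is the upper bound.

For $\delta\le1/100$, the lower bound follows from Theorem~\ref{thm-lower}. The operator obtained there does not fix $x_0$, since otherwise \eqref{stable} would make the outputs constant. For $\delta>1/100$, it suffices to note that every convergent method has $\Var(x(T))\ge d_{\Fix T}(x_0)^2$.
\end{proof}

\section{Applications}\label{appl}

We begin with time-dependent operators. The convergence theorem for \eqref{tik} in \cite{PV} requires a rate for $T_t\to T$. When the operators share a fixed point, the feedback rule needs no such rate.

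\begin{theorem}\label{rates}
Let $T_j\colon D\to D$ be nonexpansive, with $F:=\bigcap_j\Fix T_j\ne\emptyset$. Run the scheme of Section~\ref{upper} with $z_j=\frac12(x_j+T_jx_j)$. Then \eqref{U1} and \eqref{U2} hold, and the strong limit $x_\infty$ is fixed by every pointwise limit of a subsequence of $(T_j)$. If, for some $\kappa\in(0,1]$, we have $\|x-T_jx\|\ge2\kappa\,d_F(x)$ for all $j$ and $x\in D$, then
\[
\|x_m-x_\infty\|\le4\Bigl(1-\frac{\kappa^2}{1+\delta}\Bigr)^{m/2}d_F(x_0)\qquad\text{for all }m.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm-upper} applies, and $\|T_jx_\infty-x_\infty\|\le2\|x_j-x_\infty\|+2h_j\to0$. This proves the first part.

Now fix $m$ and put $G_n=d_F(x_m)^2+\sum_{j=n}^{m-1}h_j^2$. For $n<m$, \eqref{U1} gives
\[
G_n\le(1+\delta)d_F(x_n)^2\le(1+\delta)\kappa^{-2}(G_n-G_{n+1}).
\]
Hence $d_F(x_m)^2\le(1+\delta)\bigl(1-\kappa^2/(1+\delta)\bigr)^md_F(x_0)^2$. Finally, \eqref{U1} also yields $\|x_m-x_\infty\|\le(1+\sqrt2)\,d_F(x_m)$.
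\end{proof}

The corresponding classical estimate for the unregularized iteration has the factor $(1-\kappa^2)^{m/2}$, so almost nothing is lost for small $\delta$. Theorem~\ref{rates} applies to the forward-backward operator $x\mapsto\prox_{\mu\Phi}(x-\mu Bx)$ considered in \cite{PV}. Here $\operatorname{dom}\Phi\subset D$, the operator $B$ is $\beta$-cocoercive on $D$, $0<\mu<2\beta$, and $F$ is the set of zeros of $\partial\Phi+B$, assumed nonempty. The projected gradient operator is a special case.

The limit of our scheme need not be the projection of a prescribed point. This cannot be avoided.

\begin{proposition}\label{selection}
Let $\dim\Hs\ge3$ and $y\in\Hs$. A method on $\Hs$ that converges in norm to $\proj_{\Fix T}(y)$ for all $T\in\Pc(\Hs)$ is not $\delta$-stable for any finite $\delta$.
\end{proposition}

\begin{proof}
Suppose that it is $\delta$-stable. Let $K_0$ be a plane through $y$, with orthonormal coordinates centered at $y$, and let $w\ne0$ be orthogonal to it. In Proposition~\ref{simulation}, assertion (a) gives $p_j=\proj_{K_j}(y)$. Take $K_1=\{(\xi_1,\xi_2):\xi_1\ge1\}$, and let $K_2$ be the segment joining $q=(1+t^2,0)$ to $(1,t)$. Then $p_1=(1,0)$ and $p_2=(1,t)$. With $\omega_1=t^2$, assertion (b) gives $t\le2\sqrt{1+\delta}\,t^2$, which fails for small $t>0$.
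\end{proof}

We finish by determining the domains on which some stability must be given up at all. Recall that $D$ is \emph{boundedly compact} if its bounded subsets are relatively compact.

\begin{theorem}\label{domains}
Let $x_0\in D$. There is a convergent $0$-stable method on $D$ starting at $x_0$ if and only if $D$ is boundedly compact.
\end{theorem}

The proof forces the method to shadow a sweeping process \cite{Moreau} whose trajectory is a divergent self-contracted curve \cite{DLS}, of the kind used in \cite{GL,Hundal}.

\begin{proof}
If $D$ is boundedly compact, the iteration $x_{j+1}=\frac12(x_j+Tx_j)$ has a norm cluster point. This point is fixed because $x_j-Tx_j\to0$, and it is the limit by Fej\'er monotonicity. Assume now that $D$ is not boundedly compact and that a convergent $0$-stable method exists.

\emph{Step 1: an orthogonal simplex in $D$.} There are $b\in D$ and a weakly null sequence $(b_n)_{n\ge0}$ with $b+b_n\in D$ and $\inf_n\|b_n\|>0$. Passing to a subsequence, we may assume that the projection of $b_n$ onto the span of its predecessors is $\sum_{i<n}c_{n,i}b_i$, with $|c_{n,i}|\le2^{-i-1}$, and has norm at most $\|b_n\|/2$. The vectors $b'_n=b_n-\sum_{i<n}c_{n,i}b_i$ are orthogonal, and their norms are bounded away from zero.

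Put $o=b+\sum_{i\ge0}2^{-i-2}b_i$. Both $o$ and $o+b'_n/4$ have the form $b+\sum_it_ib_i$ with $t_i\ge0$ and $\sum_it_i\le1$, so they lie in $D$. Taking $o$ as the origin, we obtain orthogonal vectors $e_0,e_1,\dots$ of equal positive length such that $0$ and all $2e_n$ belong to $D$. We apply Proposition~\ref{simulation} with
\[
K_0=\Bigl\{\sum_{n\ge1}t_ne_n:\ t_n\ge0,\ \sum_{n\ge1}t_n\le1\Bigr\},\qquad w=e_0,
\]
and receive a point $p_0\in K_0$.

\emph{Step 2: a curve starting at $p_0$.} If some coefficient $t_i$ of $p_0$ is positive, put $r=t_i$ and $f_0=e_i$. If $p_0=0$, put $i=1$, $r=1/2$ and $f_0=-e_1$. Let $a=p_0-rf_0$, and let $f_1,f_2,\dots$ enumerate the $e_n$ with $n\ge1$, $n\ne i$.

Let $\gamma$ be the unit speed curve that runs along the segment from $p_0$ to $a+\frac r2f_0$, and then along the quarter circles centered at $a$ that join the successive points $a+\frac r2f_n$. It stays in $K_0$. Differentiating on each piece shows that $t\mapsto\|\gamma(t)-\gamma(t')\|$ is nonincreasing on $[0,t']$ for every $t'$.

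\emph{Step 3: the method follows the curve.} Let $R$ be the radius of the circles. Choose times $0=s_0<s_1<\cdots$ tending to infinity and including the endpoints of all the arcs, such that $\Delta_j=s_{j+1}-s_j$ satisfies $2\sum_j\Delta_j^2\le(R/10)^2$. Choose tolerances with $\sum_j\omega_j\le R/10$. Put $\gamma_j=\gamma(s_j)$, and announce $K_j=\overline{\operatorname{conv}}\,\gamma([s_j,\infty))$ for $j\ge1$.

The function $q\mapsto\|q-\gamma_{j+1}\|^2-\|q-\gamma_j\|^2$ is affine, $2\Delta_j$-Lipschitz and nonpositive on $K_{j+1}$. Moreover, $d_{K_{j+1}}(p_j)\le\Delta_j$, because $p_j\in\overline{\operatorname{conv}}\,\gamma([s_j,\infty))$. Together with Proposition~\ref{simulation}(b), this gives
\[
\|p_{j+1}-\gamma_{j+1}\|\le\|p_j-\gamma_{j+1}\|+\omega_j\le\bigl(\|p_j-\gamma_j\|^2+2\Delta_j^2\bigr)^{1/2}+\omega_j .
\]
By induction, $\|p_j-\gamma_j\|\le(2\sum_{i<j}\Delta_i^2)^{1/2}+\sum_{i<j}\omega_i\le R/5$.

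The sets $K_j$ are weakly compact, so their intersection is nonempty. Proposition~\ref{simulation}(c) yields $T\in\Pc(D)$ with $\|x_{n_j}(T)-\sigma w-\gamma_j\|\le3R/10$ for all $j$. The endpoints of the arcs are at mutual distance $\sqrt2R$. Hence $(x_n(T))$ is not a Cauchy sequence, a contradiction.
\end{proof}

\section{Conclusions and final remarks}

A Tikhonov term chosen by feedback gives finite quadratic variation while relaxing Fej\'er monotonicity by an arbitrarily small factor $1+\delta$. The resulting bound has order $d^2/\delta$, and no deterministic method does better. For small $\delta$ the same scheme is optimal at every scale, since the number of its jumps of length $\rho$ matches Theorem~\ref{thm-lower} up to an absolute factor. Letting $\rho\to0$ in that theorem also shows that the exponent $2$ in the variation cannot be lowered.

We have not optimized the constants, and we do not know whether $\delta\,\mathcal V(\delta)$ has a limit as $\delta\to0$. The feedback rule searches through all earlier iterates, and it is open whether bounded memory suffices. Our lower bound does not address randomized methods.

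\end{document}
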